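\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\emph{Proof.} }{\hfill$\square$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\eval}[1]{\left\langle #1\right\rangle}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\bf Graph Distances on Regular Random Planar Lattices with
Spanning Forests at Fugacity $-1\le t<0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The generating function of the spanning forests of a connected graph,
with fugacity $t$ for each component beyond the first, is non-negative
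down to $t=-1$. For $-1\le t<0$, planar lattices sampled with this
weight are expected to lie in the universality class of spanning trees,
that of Liouville quantum gravity with $\gamma=\sqrt2$.
\newline
We prove this for the exponent of graph distances. Let $d$ be the
dimension of $\sqrt2$-Liouville quantum gravity. For every degree
$k\ge3$ and every fixed $t\in[-1,0)$, with high probability the
$k$-regular lattice with $n$ vertices has diameter $n^{1/d+o(1)}$, and
around most vertices the ball of radius $r\le n^{1/d}$ has volume
$r^dn^{o(1)}$.
\newline
The lattice is coded by a conditioned walk. Without the conditioning,
its coordinates fluctuate as $\sqrt{n\ln n}$ and $\sqrt{n/\ln n}$, which
rules out the usual strong coupling with Brownian motion. We replace the
coupling by a multi-scale argument that needs no rate of convergence.
\end{abstract}

\section{Introduction}

The generating function of spanning forests, with a fugacity $t$ per
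component, is a $q\to0$ limit of the Potts model. It is also the
partition function of an interacting fermion~\cite{CJSSS}. At $t=0$ the
fermion is free, the forests become spanning trees, and in two
dimensions the central charge is $c=-2$.

Caracciolo and Sportiello~\cite{CS} put this model on random planar
lattices of degree $k$, and reduced it to a one-matrix integral. They
noticed that, in terms of the activities of Bernardi~\cite{Ber}, it
remains probabilistic down to $t=-1$, where it coincides with the
$O(-2)$ loop gas. They proposed to use these activities to identify its
universality class there, at any degree.

Bousquet-M\'elou and Courtiel~\cite{BMC} then solved the enumeration
problem. For $k=4$ the subexponential factor in the partition function
is $n^{-5/2}$ for $t>0$, $n^{-3}$ for $t=0$, and $n^{-3}(\ln n)^{-2}$ on
the whole interval $-1\le t<0$. Bondesan, Caracciolo and
Sportiello~\cite{BCS} recognized this interval as part of a
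Berker--Kadanoff phase, a range of couplings which should all have the
exponents of spanning trees. These results concern the partition
function, and do not determine the shape of the lattice.

The geometry associated with $c=-2$ is Liouville quantum gravity (LQG)
with $\gamma=\sqrt2$. Its metric~\cite{GM} has a dimension $d$ which is
not known in closed form, and satisfies $3.55<d<3.64$~\cite{DG,GP}. At
$t=0$, graph distances are known to be governed by
$d$~\cite{GHS2,DG,GP}, and conformal and metric limits have appeared in
recent preprints~\cite{Hol,OAI}; the second of these also treats critical
Fortuin--Kasteleyn maps with $0<q<4$. When internal and external
activities have the same weight, scaling limits of the coding walk were
obtained in~\cite{She,GKMW,DHPW}. None of these works covers forests at
negative fugacity.

Here we prove that $d$ governs graph distances for all $-1\le t<0$ and
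all $k\ge3$. The standard method, due to Gwynne, Holden and
Sun~\cite{GHS2}, couples the coding walk to a Brownian motion with
logarithmic error. No such coupling exists in our case, since the walk
is superdiffusive in one coordinate and subdiffusive in the other. It is
close to Brownian only one scale at a time, and we shall see that this
suffices.

The precise statement and the plan of the paper are given in
section~\ref{sec.model}.

\section{The model}
\label{sec.model}

Fix $k=h+2\ge3$ and $t\in[-1,0)$. Let $G$ be a planar map with a root
corner and $n$ vertices, all of degree $k$, so that $kn$ is even. Loops
and multiple edges are allowed. The tour of a spanning tree $T$, started
at the root, orders the edges of $G$ by first appearance. An edge of $T$
is \emph{active} if it is the first one in its fundamental cut. By
Bernardi's theorem~\cite{Ber},
\begin{equation}
\sum_{F}t^{\,c(F)-1}=\sum_{T}(1+t)^{\mathrm{act}(T)},
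\label{eq.tutte}
\end{equation}
where $F$ runs over spanning forests, $c(F)$ is the number of
components, and $0^0=1$. This is the Tutte polynomial of $G$ at
$(1+t,1)$. Let $G_n$ be the random map with law proportional
to~\eqref{eq.tutte}. Call $B_r(v)$ the set of vertices within graph
distance $r$ of $v$, all edges of $G_n$ being used.

A sequence of events holds \emph{with overwhelming probability}
(w.o.p.) if the $n$-th one fails with probability $O(n^{-\nu})$ for
every $\nu$.

\begin{theorem}
\label{thm.main}
Let $k\ge3$, $-1\le t<0$ and $\epsilon>0$, and let $d$ be the dimension
of $\sqrt2$-LQG. The following hold w.o.p.\ as $n\to\infty$ with $kn$
even.
\begin{enumerate}
\item[(i)] $n^{1/d-\epsilon}\le\diam G_n\le n^{1/d+\epsilon}$.
\item[(ii)] Every vertex $v$ satisfies $|B_r(v)|\ge n^{-\epsilon}r^d$
for all $1\le r\le n^{1/d}$.
\item[(iii)] All but at most $\epsilon n$ vertices $v$ satisfy
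$|B_r(v)|\le n^{\epsilon}r^d$ for all $r\ge1$.
\end{enumerate}
In particular, the distance between two independent uniform vertices is
$n^{1/d+o(1)}$ in probability.
\end{theorem}

In section~\ref{sec.comb} we code the lattice by a word. In
sections~\ref{sec.RM} and~\ref{sec.nonana} we solve the counting problem
for these words, and deduce an invariance principle.
Section~\ref{sec.crt} collects the estimates needed on the Brownian
side. Sections~\ref{sec.upper} and~\ref{sec.lower} contain the
multi-scale arguments, and the theorem is deduced in
section~\ref{sec.sphere}. Constants $c,C>0$ may depend on $k$ and $t$.

\section{Preliminary combinatorial results}
\label{sec.comb}

A \emph{word} $\omega$ is a sequence of $|\omega|$ letters $\vv,+,-$. We
identify it with a walk $(X,Y)$ from the origin, the three letters being
the steps $(h,0)$, $(-1,1)$, $(-1,-1)$. A \emph{bush} is a word which
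ends when $X$ first reaches $-1$. Equivalently, it is either a sign, or
a letter $\vv$ followed by $h+1$ bushes, its \emph{children}.

A letter $\vv$ of $\omega$ is \emph{closed} if it starts a bush
contained in $\omega$, and \emph{open} otherwise. A closed $\vv$ is
\emph{active} if $Y$ does not go below its value at $\vv$ along this
bush. An open $\vv$ is \emph{alive} if $Y$ does not go below its value
at $\vv$ in the rest of $\omega$. A word with no alive letter is
\emph{settled}.

Given $(G,T)$, go around $T$. Write $\vv$ at the first visit of an edge
of $T$, and $+$ and $-$ at the first and second half of any other edge.
This is Mullin's bijection~\cite{Mul}. Its image is the set of
\emph{spherical} words: the concatenations of $k$ bushes, of total
length $\ell=(h+1)n+1$, along which $Y$ is non-negative and ends at $0$.
An edge of $T$ is active exactly when no edge arrives in its subtree
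from an earlier corner. So active edges correspond to active letters.

In each coordinate, match every upward crossing of a half-integer level
with the next downward crossing of that level. Let $\GG(\omega)$ be the
graph on the letters of $\omega$ in which consecutive letters, and
letters with matched crossings, are joined. The graph of a factor of
$\omega$ is the induced subgraph.

For a spherical word, send each letter to the vertex of $G$ carrying its
half-edge. This is onto, and at most $k$-to-one. Let $\chi$ be the
largest number of terms in a chain of bushes, each being the last child
of the previous one. A letter $\vv$ is matched to the last letters of
its first $h$ children, so it is within distance $2$ of the first letter
of each child. Thus the first and last letters of any bush are at
distance $O(\chi)$ in both graphs, and
\begin{equation}
\mathrm{dist}_G\le C\chi\,\mathrm{dist}_{\GG},\qquad
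\mathrm{dist}_{\GG}\le C\chi\,(\mathrm{dist}_G+1).
\label{eq.compare}
\end{equation}

For parameters $z,x,u>0$, let $w(\omega)$ be the product of a factor
$x^h$ per $\vv$, $u/x$ per $+$, $z/(ux)$ per $-$, and $1+t$ per active
letter. Then $G_n$ is coded by a spherical word with law proportional to
$w$. As $0\le1+t\le1$,
\begin{equation}
w(\omega\omega')\le w(\omega)w(\omega'),
\quad\text{with equality if $\omega$ is settled.}
\label{eq.sub}
\end{equation}
Write $U(z,u)/x$ for the total weight of bushes.

\medskip\noindent
{\bf Problem 1.} {\it Counting all words in terms of bushes.}
\medskip

\noindent
A word is, in a unique way, a sequence of bushes followed by a sequence
of \emph{groups}, each made of an open $\vv$ and at most $h$ bushes. So,
with $s=U/x$, and provided that both denominators are positive,
\begin{equation}
\sum_\omega w(\omega)=\frac1{1-s}\cdot\frac1{1-x^h(1+s+\dots+s^h)}
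=\frac{x}{(x-x^{h+1})-(U-U^{h+1})}.
\label{eq.words}
\end{equation}

\noindent
{\bf Problem 2.} {\it Counting bushes.}
\medskip

\noindent
Set $x=1$, and let $Q(u)$ be the sum of $\prod w(B_i)$ over the
sequences of $h+1$ bushes along which $Y\ge0$. With $A=\xi+A^{h+1}$ the
tree function, we have
\begin{equation}
U=A(P(u)),\qquad P(u)=u+z/u+tQ(u).
\label{eq.P}
\end{equation}
Expand the factors $1+t$ by marking active letters with weight $t$, and
contract each maximal marked bush to a single step. This does not affect
the condition $Y\ge0$. Hence $Q(u)=\sum_jE_j(u)\,[\xi^j](A-\xi)$, where
$E_j$ counts the non-negative walks of $j$ steps with step series $P$.

The series $W=z\sum_jE_j(0)\xi^{-j-1}$ counts the first passages of
these walks to $-1$. Cutting after the first step, or after the $j$-th
one, gives $P(W)=\xi$ and $WE_j(W)=[\xi^jW]_-$, where the bracket keeps
the negative powers of $\xi$. Substituting $u=W$ in~\eqref{eq.P} we get
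\begin{equation}
W^2=[V'W]_-\,,\qquad V'(\xi)=(1+t)\xi-tA(\xi).
\label{eq.loop}
\end{equation}
This is the planar loop equation for the matrix model of~\cite{CS}. It
determines $W$ order by order in $z$.

\medskip
When $x=U$, the weight $w$ is a probability on bushes. We then call
$\PP$ the law of an infinite concatenation of independent bushes. Any
word $\omega$ is completed to a large given number of bushes by
appending the appropriate number of bushes. So, by~\eqref{eq.sub},
\begin{equation}
\PP(\text{the word starts with }\omega)\le w(\omega).
\label{eq.dom}
\end{equation}
If $\omega$ is settled there is equality, and the continuation has law
$\PP$.

A \emph{block} is a word which ends when $\min(X,Y)$ first reaches $-1$.
Blocks are settled, so under $\PP$ the word is also a concatenation of
independent blocks with law $w$. Reduced walks of a similar kind are
used for Fortuin--Kasteleyn maps in~\cite{BLR,DHPW}.

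\section{Random-matrix solution at negative fugacity}
\label{sec.RM}

Put $x_c=(h+1)^{-1/h}$ and $\xi_c=x_c-x_c^{h+1}$. The function $A$ is
analytic with $A'>0$ on $(-\xi_c,\xi_c)$ if $h$ is even, and on
$(-\infty,\xi_c)$ if $h$ is odd. Thus, for $-1\le t<0$, \emph{the
potential is convex} on this interval. This allows us to treat all
degrees at once.

Let $\eval{\cdot}$ be the average over $\eta$ with the arcsine law on
$[\xi_-,\xi_+]$. For small $z$, the solution of~\eqref{eq.loop} is the
classical one-cut resolvent $W=W^-$~\cite{BIPZ}, where
\begin{gather}
W^\pm(\xi)=\tfrac12V'(\xi)\pm\tfrac12M(\xi)
\sqrt{(\xi-\xi_-)(\xi-\xi_+)},\qquad
M(\xi)=\eval{\frac{V'(\xi)-V'(\eta)}{\xi-\eta}},
\label{eq.onecut}\\
\eval{V'(\eta)}=0,\qquad \eval{\eta V'(\eta)}=2z.
\label{eq.ends}
\end{gather}
By convexity $M>0$. For each $\xi_+\in(0,\xi_c]$ the first equation
in~\eqref{eq.ends} has a unique solution $\xi_-<0$. This follows from
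symmetry if $h$ is even, and from $V'(-\infty)=-\infty$ if $h$ is odd.
Integration by parts gives
$\partial\eval f/\partial\xi_\pm=\frac12\eval{(f(\xi_\pm)-f(\eta))/(\xi_\pm-\eta)}$,
and therefore
\begin{equation}
\mathrm dz/\mathrm d\xi_\pm=\pm\tfrac14(\xi_+-\xi_-)M(\xi_\pm).
\label{eq.flow}
\end{equation}
So the cut grows analytically with $z$, until $\xi_+=\xi_c$ at a finite
value $z_c$. For $k=3$ and $t=-1$ one finds $z_c=\pi^2/384$, the known
value~\cite{BCS}.

For $\xi\in(\xi_+,\xi_c)$, the function $W^-$ is the Cauchy transform of
a positive density, so it is positive with negative derivative. Then
$W^+=V'-W^-$ has positive derivative. The two branches join analytically
at $\xi_+$, as $M(\xi_+)>0$. Hence $u=W^\pm(\xi)$ defines a
real-analytic function $\xi(z,u)\in[\xi_+,\xi_c)$ on the connected set
\[
\Omega=\{(z,u):\ 0<z<z_c,\ W^-(\xi_c)<u<W^+(\xi_c)\}.
\]
Take $z$ small, and $\xi$ a large multiple of $\sqrt z$. All the series
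of Problem~2 then converge absolutely, and give $U=A(\xi(z,u))$ on an
open subset of $\Omega$. Now $U$ is a series in $u$ and $z/u$ with
non-negative coefficients. By Pringsheim's argument, it cannot be
continued through a positive boundary point of its domain of
convergence. We conclude:

\begin{proposition}
\label{prop.U}
Throughout $\Omega$ the series $U$ and $Q$ converge, $U=A(\xi(z,u))$ and
$P(u)=\xi(z,u)$.
\end{proposition}

We can now compute the total weight $\Phi(z,x,u)$ of blocks. A block
ending with $Y\ge0$ is either $+$ or an active bush, and all the others
end at $Y=-1$. So
\[
\Phi=\frac{u+(1+t)Q(u)}{x}+\frac{F(z,x)}{u}
\]
for some function $F$. Let $x=A(\xi)$ with $\xi\in[\xi_+,\xi_c)$. At
$u=W^-(\xi)$ we have $x=U$, hence $\Phi=1$, and this determines $F$.
Eliminating $Q$ through~\eqref{eq.P}, we obtain for $(z,u)\in\Omega$
\begin{equation}
|t|\,xu\,(\Phi-1)=\big(u-W^-(\xi)\big)\big(u-W^+(\xi)\big)
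-(1+t)\,u\,\big(P(u)-\xi\big).
\label{eq.Phi}
\end{equation}

\section{Non-analytic behaviour for $z\nearrow z_c$}
\label{sec.nonana}

Put $\delta=\xi_c-\xi_+$ and $u_c=V'(\xi_c)/2$. Since $A$ has a
square-root singularity at $\xi_c$, for $\xi\in[\xi_+,\xi_c]$ the
difference quotient in~\eqref{eq.onecut} is
$c/(\sqrt{\xi_c-\xi}+\sqrt{\xi_c-\eta})+O(1)$. Averaging, and then
integrating~\eqref{eq.flow}, gives
\begin{equation}
M(\xi)=c_1\ln(1/\delta)+O(1),\qquad
z_c-z=c_2\,\delta\big(\ln(1/\delta)+O(1)\big),
\label{eq.M}
\end{equation}
with $c_1,c_2>0$, while $\xi_-$ is within $O(z_c-z)$ of its limit.

In particular the curve $u=u_c\sqrt{z/z_c}$ lies in $\Omega$ near $z_c$,
and monotone convergence along it gives $U(z_c,u_c)=x_c$. \emph{From now
on $w$ and $\PP$ refer to the parameters $(z_c,x_c,u_c)$.}

Let $a_n=\sigma_1\sqrt{n\ln n}$ and $b_n=\sigma_2\sqrt{n/\ln n}$. With
$\lambda'=(1+1/h)\lambda/n$, the parameters
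\[
z=z_ce^{-2\lambda'},\qquad x=x_ce^{-\alpha/a_n-\lambda/(hn)},\qquad
u=u_ce^{-\beta/b_n-\lambda'}
\]
multiply $w(\omega)$ by
$\exp(-\lambda|\omega|/n-\alpha X/a_n-\beta Y/b_n)$. Fix $\lambda>0$,
$\alpha$ and $\beta$, and let $\xi=x-x^{h+1}$. Then
\[
\delta=\frac{c_3\lambda}{n\ln n}
\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big),\qquad
\xi_c-\xi=\frac{hx_c}{2}\,\frac{\alpha^2}{a_n^2}+O(n^{-3/2}).
\]
The last term in~\eqref{eq.Phi} is $O(\delta)$. The first one is
$(u-\frac12V')^2-\frac14M^2(\xi-\xi_-)(\xi-\xi_+)$, where
$u-\frac12V'=-u_c\beta/b_n+O(\sqrt\delta)$. So, for a suitable choice of
the positive constants $\sigma_1,\sigma_2,c_0$,
\begin{equation}
\Phi=1+c_0\frac{\ln n}{n}\Big(\frac{\alpha^2+\beta^2}{2}-\lambda\Big)
+O\Big(\frac{\ln\ln n}{n}\Big).
\label{eq.gauss}
\end{equation}
This holds for $0\le\alpha<\sqrt{2\lambda}$ and
$|\beta|<\sqrt{2\lambda}$. By the same expansions, these conditions
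ensure that $\xi>\xi_+$ and $(z,u)\in\Omega$ for large $n$.

Now take $\lambda=1$ and $|\alpha|,|\beta|\le1/2$. Then both $\xi_c-\xi$
and $P(u)-\xi_+$ are at most $\delta/4$, so the sum~\eqref{eq.words} is
$O(n\ln n)$. Let $f_j$ be its part with $|\omega|=j$.
By~\eqref{eq.sub},
$(n+1)\sqrt{f_n}\le\sum_j\sqrt{f_jf_{n-j}}\le\sum_jf_j$. Thus
\begin{equation}
\sum_{|\omega|=n}w(\omega)\,e^{|X|/2a_n+|Y|/2b_n}\le C\ln^2n
\qquad(n\ge2).
\label{eq.exp}
\end{equation}

\begin{proposition}
\label{prop.IP}
Under $\PP$, the path $(X_{ns}/a_n,Y_{ns}/b_n)_{s\ge0}$ converges in law
to a standard planar Brownian motion. In probability, the first
$sn/(c_0\ln n)$ blocks have $(s+o(1))n$ letters, and the longest of them
has $o(n)$.
\end{proposition}

\begin{proof}
Consider the rescaled length and displacement of $n/(c_0\ln n)$ blocks.
By~\eqref{eq.gauss}, their Laplace transform converges on an open set to
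that of the constant $1$ and a standard Gaussian vector. Tilting at a
point of this set gives vague convergence, hence convergence in law.
Blocks being independent, the convergence is
functional~\cite[Thm.~16.14]{Kal}.

It remains to control the path inside the blocks. For the length $\tau$
of a block, \eqref{eq.gauss} at $\lambda=1$ and $\lambda=2$ gives
$\EE(1-e^{-\tau/n})^2=O(\ln\ln n/n)$. So, with high probability, all the
blocks considered are shorter than $n'=n/\sqrt{\ln n}$.
By~\eqref{eq.sub}, \eqref{eq.dom} and~\eqref{eq.exp}, the probability
that some dyadic interval of length $m$ in $[0,Cn]$ has an increment
larger than $(n/m)^{1/8}a_m$ in $X$, or $(n/m)^{1/8}b_m$ in $Y$, is at
most $C(n/m)e^{-(n/m)^{1/8}/2}\ln^4n$. The sum over dyadic
$2\le m\le n'$ tends to zero. By chaining, the oscillations over all
intervals of length $n'$ are $o(a_n)$ and $o(b_n)$.
\end{proof}

Let $\Lambda\subset\mathbb Z^2$ be the lattice generated by the
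differences of possible block displacements, and $\kappa$ its index. For
$m$ a multiple of $\kappa$, cut the word into \emph{units} of $m$
blocks. Their displacements lie in $\Lambda$. Let $\sa,\sbb$ be the
integer parts of $a_n,b_n$ at $n=c_0m\ln m$, and call $(X/\sa,Y/\sbb)$
the \emph{rescaled} coordinates.

\begin{lemma}
\label{lem.local}
The displacement of one or more units takes any given value with
probability at most $C/\sa\sbb$. Moreover, fix an integer $S\ge1$, and
let $m$ be large. If $y\in\Lambda$ has rescaled coordinates in $[-S,S]$,
then, with probability at least $cS^{-6}/\sa\sbb$, the first $S^2$ units
end at $y$ and each rescaled coordinate stays above the smaller of its
two end values minus $1$.
\end{lemma}

\begin{proof}
The local limit theorem holds for sums of block
displacements~\cite{Gri}. Indeed, by Proposition~\ref{prop.IP} their
characteristic function at $(\theta_1/\sa,\theta_2/\sbb)$ has modulus at
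most $e^{-c/m}$ for $1\le|\theta|\le4$. For dyadic $m$ these annuli
cover a punctured neighbourhood of $0$, so Gnedenko's proof applies.
This gives the first claim.

For the second, fix a small $\eta$, and stop $\eta^2m$ blocks before the
end. By Proposition~\ref{prop.IP} and the reflection principle, with
probability $c_\eta S^{-6}$ the rescaled walk has respected the
constraint with margin $1/2$ and is within $\eta$ of its target. The
remaining blocks hit $y$ with probability at least $c/(\eta^2\sa\sbb)$.
If in doing so they oscillate by more than $1/3$, one half of them
oscillates by more than $1/6$. The local upper bound for the other half
shows that, for small $\eta$, this accounts for less than half of the
previous probability.
\end{proof}

\section{Remarks on the mated-CRT map}
\label{sec.crt}

Cut a word into intervals, and contract each of them in $\GG$. Two
non-consecutive intervals $I<J$ are then adjacent if and only if
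\begin{equation}
\max\big(\min\nolimits_IX,\ \min\nolimits_JX\big)<
\min\nolimits_{\text{between $I$ and $J$}}X,
\label{eq.adj}
\end{equation}
or the same holds for $Y$. The same rule, applied to a standard planar
Brownian motion and the intervals $[i-1,i]$, $1\le i\le N$, defines the
\emph{mated-CRT map} $\MM_N$. The Brownian minima on these intervals are
almost surely distinct. So, by Proposition~\ref{prop.IP}, the contracted
graph of $N$ units, or of $N$ intervals of $m$ letters, converges in law
to $\MM_N$ as $m\to\infty$. Call \emph{$s$-intervals} the sets
$\{is+1,\dots,(i+1)s\}$. By scaling, contracting them gives again a
mated-CRT map.

The following is our only input from Liouville quantum gravity.

\begin{proposition}
\label{prop.crt}
For each $\zeta>0$, w.o.p.\ as $N\to\infty$:
\begin{enumerate}
\item[(a)] $\diam\MM_N\le N^{1/d+\zeta}$;
\item[(b)] for all $s\le N$, each ball of radius $s^{1/d}$ in $\MM_N$
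meets at most $N^\zeta$ of the $s$-intervals.
\end{enumerate}
\end{proposition}

Part (a) is the diameter estimate of~\cite{GHS1}, whose exponent was
identified as $1/d$ in~\cite{GP}. Part (b) is deduced from known results
in appendix~\ref{app.balls}.

We also need to know that connected sets are not too scattered in time.
The \emph{gaps} of a set $\{i_1<\dots<i_j\}$ are the time intervals
$[i_p,i_{p+1}-1]$.

\begin{lemma}
\label{lem.animal}
Let $1\le e\le j$. The probability that $\MM_N$ contains a set of $j$
vertices, inducing at most $e$ components and having at least $g$ gaps
of length at least $S\ge1$, is at most $N^eC^jS^{-(g-e+1)/2}$, with $C$
an absolute constant.
\end{lemma}

\begin{proof}
Choose a spanning forest of the set with $j-e$ edges. Each edge is an
arc of type $X$ or $Y$, where we give type $X$ to edges between
consecutive integers. Arcs of the same type do not cross, so there are
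at most $C^j$ patterns of arcs on $j$ ordered points. Fix one.

Say that an arc $a$ \emph{owns} the gaps which lie under it, and under
no smaller arc of the same type. Let $\tau_a$ be their total length. The
$\tau_a$ are related to the spans of the arcs by a unitriangular affine
map. Since the arcs form a forest, the $\tau_a$ are linearly independent
forms in the $j-1$ gap lengths. Together with one vertex per tree, they
determine the set. The forms with $\tau_a<S$ involve only short gaps, so
there are at most $j-1-g$ of them. Hence at least $g-e+1$ arcs have
$\tau_a\ge S$. It is then enough to show that, for a given set, all the
arcs are present with probability at most
$C^j\prod_a(1+\tau_a)^{-3/2}$.

To an arc $(i,i')$ of type $X$ associate the level $\min_{[i,i'-1]}X$,
and the time interval from the last visit to this level up to time $i$
to the first visit from time $i'-1$ on. These intervals are nested as
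the arcs are. Remove from the interval of $a$ those of the smaller arcs.
What remains is a non-negative bridge, made of the gaps owned by $a$ and
of pieces of the intervals $[i_p-1,i_p]$. Let $\sigma_a$ be the sum of
the absolute increments over these pieces. Within $[i_p-1,i_p]$, the
levels at the cutting times first decrease and then increase. So,
treating $Y$ likewise, $\sum_a\sigma_a\le\Sigma$, where $\Sigma$ is
twice the sum of the oscillations of $X$ and $Y$ over the intervals
$[i_p-1,i_p]$.

The increments over the gaps owned by $a$ form a Brownian motion of
duration $\tau_a$. It stays above $-n_a$ and ends in $[-n_a,n_a]$, where
$n_a=\lfloor\sigma_a\rfloor+1$. For given integers $n_a$, these events
are independent of each other and of $\Sigma$, and have probability at
most $Cn_a^3(1+\tau_a)^{-3/2}$. Sum over the $n_a$, bounding the
indicator of $\sum n_a\le\Sigma+j$ by $\exp(\Sigma+j-\sum n_a)$. As
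$\EE\exp\Sigma\le C^j$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem.strands}
Fix an integer $\nu\ge1$ and a sufficiently small $\zeta>0$. Let
$R=\lceil K^\zeta\rceil$ and $N=K^2$. With probability
$1-O(K^{-\nu-1})$, among any $\nu+2$ connected sets of $R$ vertices of
$\MM_N$, mutually separated by at least $K^{1/8}$ in time, two have at
most $60$ gaps of length at least $K^{1/9}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem.animal} with $e=1$ to all the contracted graphs.
With the required probability, for all $s\le N$ and $2\le S\le N$, each
connected set of $j$ of the $s$-intervals has
$g\le C(j+\nu\ln N)/\ln S$ gaps of length at least $S$. It then meets at
most $j/S+2g+2$ of the $sS^2$-intervals.

For $S$ a large absolute constant, this is at most $j/2+\nu\ln N$.
Iterate $\lceil\log_2R\rceil$ times, and then once more with $S=R$. We
find a scale $s\le R^{C}$, with $C$ absolute, at which every connected
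set of $R$ vertices meets at most $j_0(\nu,\zeta)$ intervals.

Suppose now that $\nu+1$ of the given sets have at least $61$ long gaps
each. At scale $s$, their union has a bounded number of elements and at
most $\nu+1$ components. As the sets are separated, for small $\zeta$
the union has at least $61(\nu+1)$ gaps of length at least $K^{1/10}$.
By Lemma~\ref{lem.animal} this has probability
$O\big((K^2K^{-60/20})^{\nu+1}\big)$.
\end{proof}

\section{Multi-scale analysis: upper bound on distances}
\label{sec.upper}

If we cut a word at a fixed time, the bound~\eqref{eq.exp} loses a power
of $\ln n$. We cannot afford this at every scale, so we first look for
better places to cut.

Given $m$, call a bush \emph{long} if it has more than $m$ letters, and
\emph{minimal} if it is long and has no long child. An \emph{$m$-cell}
is a word which contains a long bush, while no proper prefix does.
Equivalently, it has the form $\omega_0B$, where $B$ is minimal and
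$\omega_0$ contains no long bush. Any word splits uniquely into cells
and a remainder without long bushes.

\begin{lemma}
\label{lem.cells}
There are $\theta,C>0$, and a set of \emph{good} values of $m$ meeting
$[m_1,2m_1]$ for every large $m_1$, such that the following holds. For
good $m$, the sum of $w(\omega)e^{2\theta|\omega|/m}$ over $m$-cells is
at most $C$. As $m\to\infty$ through good values, the total weight of
the unsettled $m$-cells tends to $0$.
\end{lemma}

\begin{proof}
Bushes are the excursions of $X$ above its minimum. So, by
Proposition~\ref{prop.IP}, a bush is long with probability
$\pi_m\sim c/a_m$. Given this event, $Y/b_m$ converges along the bush to
a Brownian motion run for a positive independent time. For small
$\theta$ we have $\EE[e^{2\theta|B|/m};|B|\le m]\le1-\pi_m/2$. As in
Problem~1, this gives
\begin{equation}
\sum_{\omega_0}w(\omega_0)e^{2\theta|\omega_0|/m}\le C\pi_m^{-2}.
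\label{eq.rem}
\end{equation}

To bound the weight of minimal bushes, we average over
$m\in[m_1,2m_1]$. The longest child has at least $m_1/(h+1)$ letters. If
the second longest has $j$ letters, the bush is minimal for at most
$1+hj$ values of $m$. Hence, for fixed $\eta\le2$ and large $m_1$, those
with $j\le\eta m_1$ have average weight at most
\[
C\pi_{m_1}\,\EE\big[|B|;\,|B|\le\eta m_1\big]/m_1
\le C\sqrt\eta\,\pi_{m_1}^2 .
\]
With $\eta=2$ this covers all minimal bushes. As these have $O(m)$
letters, \eqref{eq.rem} gives the first claim on average. When
$j>\eta m_1$, two children are macroscopic, and the Brownian limit
applies to them. So, up to an average weight which is small with
$\eta'$, we may assume that along $B$ the walk $Y$ goes below
$-\eta'b_m$ and oscillates by at most $b_m/\eta'$.

Under the normalized weight, $\omega_0$ consists of geometric numbers of
independent short bushes and of independent groups, with means of order
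$a_m$. The number of bushes in a group is asymptotically uniform on
$\{0,\dots,h\}$. Conditioning $O(a_m)$ bushes to be short changes
probabilities by a bounded factor, so Proposition~\ref{prop.IP} applies.
Take $\eta''$ small enough in terms of $\eta'$. Up to a small weight, we
may also assume that along $\omega_0$ the oscillation of $Y$ is at most
$b_m/\eta'$, and that along its last $\eta''a_m$ groups $Y$ oscillates
by less than $\eta'b_m$, while $X$ increases by more than $\eta''a_m/3$.

In such a cell $\omega$, the open letters of these last groups are not
alive. So no alive letter can be closed until $X$ has decreased by
$\eta''a_m/4$. Consider the continuations $\omega'$ which end when $Y$
first goes below $-2b_m/\eta'$, and in which $X$ has not decreased that
much. By Proposition~\ref{prop.IP} they have total weight at least some
$c'>0$. For each of them, $\omega\omega'$ is settled and has weight
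$w(\omega)w(\omega')$. Thus $\PP$ gives to $\omega$ a probability at
least $c'w(\omega)$.

Under $\PP$, an unsettled first cell ends inside a block longer than
$m$. This has vanishing probability, by Proposition~\ref{prop.IP}. The
second claim follows on average, and Markov's inequality provides a good
$m$ in each range.
\end{proof}

On settled cells $w$ coincides with $\PP$. So, for fixed $J$ and good
$m\to\infty$, the product weight $w^{\otimes J}$ on sequences of $J$
cells is within $o(1)$, in total variation, of the law of the first $J$
cells under $\PP$.

Let $D(\omega)$ be one plus the largest diameter of $\GG(\omega')$ over
the factors $\omega'$ of $\omega$. It is subadditive under
concatenation. The idea that such a quantity is submultiplicative across
scales comes from~\cite{GHS1}, where it is used for the mated-CRT map.

\begin{proposition}
\label{prop.upper}
For all $p\ge1$ and $\epsilon>0$,
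\[
\sum_{|\omega|=n}w(\omega)D(\omega)^p=O\big(n^{4+p(1/d+\epsilon)}\big).
\]
\end{proposition}

\begin{proof}
Let $\Theta_J(m)$ be the integral of $D^p$ for the concatenation of $J$
cells, with respect to $w^{\otimes J}$. Fix a large $J$, and take $m$
good and large.

Cut a word into intervals of $m$ letters. Let $\Delta$ be $3$ plus the
largest diameter of the contracted graph of a run of consecutive
complete intervals. If the word is a concatenation of cells $\omega_i$,
each interval meets at most two of them, so $D\le2\Delta\max D(\omega_i)$.

For $j\le J$ cells, the integral of $\Delta^p$ is at most
$C_pJ^{p(1/d+\epsilon)}$. Indeed $\Delta\le3+|\omega|/m$, so by
Lemma~\ref{lem.cells} the words with $|\omega|>CJm$ contribute at most
$1$. On the others $\Delta$ is bounded. There we may pass to $\PP$ and
then to $\MM_{CJ}$, and apply Proposition~\ref{prop.crt}(a) to all the
runs longer than $J^{1/d}$.

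Now single out, among $J$ cells, the one with the largest $D$. Apply the
previous bounds separately to the cells before it and to those after it.
As the weight is a product,
\begin{equation}
\Theta_J(m)\le C_pJ^{1+p(1/d+\epsilon)}\,\Theta_1(m).
\label{eq.Theta}
\end{equation}

Let $m'\in[Km,2Km]$ be good, and $J=C_0K$. If $C_0$ is a large constant,
Proposition~\ref{prop.IP} shows that the sequences of $J$ cells
containing no bush longer than $m'$ have weight at most $1/2$. Split an
$m'$-cell into $m$-cells. The remainder is a proper suffix of a bush, so
it is settled. Continue it with law $\PP$, until the number of $m$-cells
is a multiple $gJ$ of $J$. By~\eqref{eq.sub} and~\eqref{eq.dom}, the
resulting weight is at most $w^{\otimes gJ}$. None of the first $g-1$
sequences of $J$ cells contains a bush longer than $m'$. By
subadditivity and~\eqref{eq.Theta},
\[
\Theta_1(m')\le\sum_{g\ge1}g^p\,2^{3-g}\,\Theta_J(m)
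\le K^{2+p(1/d+\epsilon)}\,\Theta_1(m)
\]
if $K$ is large. Thus $\Theta_1(m)=O(m^{2+p(1/d+\epsilon)})$ along a
sequence of values of $m$ with bounded ratios.

Finally, take the first $m\ge n$ in this sequence. If $|\omega|=n$ and
$B$ is minimal, then $\omega\vv B$ is a cell, of weight
$w(\omega)w(\vv)w(B)$. Cells have total weight at least $1$, so
by~\eqref{eq.rem} minimal bushes have total weight at least $m^{-2}$.
The result follows.
\end{proof}

\section{Multi-scale analysis: lower bound on distances}
\label{sec.lower}

We follow a scheme familiar from dependent percolation: a defect at one
scale forces two distant defects at the previous scale. The difficulty
is that a path in $\GG$ jumps between distant parts of the word, and
these jumps depend on everything in between. Lemma~\ref{lem.strands}
will allow us to decouple two paths at a polynomial cost.

We work under $\PP$, with the sequence of blocks extended to both sides.
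Fix a small $\zeta>0$, and let $R=\lceil K^\zeta\rceil$. For units of
$m$ blocks, a \emph{shortcut} is a path in $\GG$ with at most $L$
vertices which meets exactly $R$ units. Let $\psi(m,L)$ be the
probability that the first $K$ units contain a shortcut.

\begin{proposition}
\label{prop.rec}
There is an absolute integer constant $\nu\ge2$ such that, for $K$ large
and $m\ge m_*(K)$, and for all $L$,
\begin{equation}
\psi(Km,L')\le K^{-\nu}+K^{\nu-1}\psi(m,L)^2,\qquad
L'=L\lfloor K^{1/d}/R^2\rfloor .
\label{eq.rec}
\end{equation}
\end{proposition}

\begin{proof}
Consider $N=K^2$ units of $m$ blocks, and put $S=\lceil K^{1/8}\rceil$.
Call a unit \emph{rising} if both its rescaled increments exceed $2$,
and \emph{falling} if both are below $-2$. For any fixed $\nu$, and for
$K$ and then $m$ large, the following hold with probability at least
$1-K^{-\nu}$:
\begin{itemize}
\item the contracted graph satisfies Proposition~\ref{prop.crt}(b), with
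exponent $\zeta/4$, and the conclusion of Lemma~\ref{lem.strands};
\item the units with index in $[-R,N+R]$ have rescaled oscillation at
most $R$, and any $R$ consecutive ones include a rising and a falling
unit.
\end{itemize}
We assume these properties, and proceed in three steps.

\smallskip
\emph{Finding two shortcuts.} Suppose that there are no $\nu+2$
shortcuts whose sets of units are mutually separated by $S$ in time. Let
$\mathcal X$ be the set of units within time $S$ of a maximal separated
family, so $|\mathcal X|\le3(\nu+1)RS$. Any path with at most $L$
vertices which avoids $\mathcal X$ meets fewer than $R$ units.

Follow a path with at most $L'$ vertices. Whenever it enters a unit of
$\mathcal X$, skip to its last visit to that unit. What is left outside
$\mathcal X$ splits into at most $L'/L+|\mathcal X|+1$ pieces with at
most $L$ vertices. So, in the contracted graph, the path stays within
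distance $R(L'/L+2|\mathcal X|+1)\le K^{1/d}$ of its origin; here we
use $d<4$. It therefore meets fewer than $R$ of the $K$-intervals.

Thus, on the event counted by $\psi(Km,L')$, there are $\nu+2$ separated
shortcuts. Two of them are covered by at most $61$ runs of consecutive
units each, obtained by filling their gaps shorter than $K^{1/9}$.
Enlarge each run by fewer than $R$ units on each side, so that it is
preceded by a rising unit and followed by a falling one. All the runs
remain separated, and each has at most $2RK^{1/9}$ units.

\smallskip
\emph{Forgetting the gaps.} A \emph{layout} is a sequence of $j\le61$
words, each made of whole units, together with starting points
$y_1=0,y_2,\dots,y_j\in\Lambda$. We define its graph as we did $\GG$,
pretending that between two successive words each rescaled coordinate
goes down exactly to the smaller of its two end values minus $1$. The
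layout is \emph{bad} if this graph contains a shortcut.

The runs of each of our two shortcuts form a bad layout. Indeed the true
gaps go lower than the pretended ones, because of the falling and rising
units, so every true edge between these runs is an edge of the layout.
In rescaled coordinates, the starting points are bounded by $K^3$, and
each word oscillates by at most $2R^2K^{1/9}$.

For given numbers of units in the $j$ words, sampled independently, put
\[
q=(\sa\sbb)^{1-j}\sum_{y_2,\dots,y_j}
\PP(\text{the layout is bad and satisfies these bounds}).
\]
Fix the positions in time of the $j+j'$ runs of the two shortcuts. Given
their words, the $j+j'-1$ displacements between successive runs are
independent, and obey the upper bound of Lemma~\ref{lem.local}. They are
determined by the two layouts and by their relative position, which
takes $O(K^6\sa\sbb)$ values. So these runs give two bad layouts with
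probability at most $CK^6qq'$.

\smallskip
\emph{Rebuilding one shortcut.} We claim that $q\le K^{O(1)}\psi(m,L)$,
with an absolute exponent. Consider the union of the ranges of $X$ over
the words of a layout. If it has a hole longer than $(\kappa+2)\sa$,
lower all the words above the hole by a multiple of $\kappa\sa$, so that
the length of the hole falls in $(2\sa,(\kappa+2)\sa]$. Do this for all
holes, and likewise for $Y$, and then translate back to $y_1=0$.

This compression keeps the starting points in $\Lambda$, and does not
change the graph of the layout. For given words, it is at most
$K^{O(1)}$-to-one. If $\zeta$ is small, the compressed layout has
rescaled extent at most $S$.

Now place $j$ runs with the given numbers of units at the beginning of
the word, separated by $S^2$ units. They fit in the first $K$ units. By
Lemma~\ref{lem.local}, with probability at least
$(cS^{-6}/\sa\sbb)^{j-1}$ the gaps realize prescribed compressed
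starting points, and go no lower than the pretended gaps. In that case
$\GG$ contains the graph of the layout. Different starting points give
disjoint events, and the claim follows.

\smallskip
There are $K^{O(1)}$ choices for the positions of the runs. Altogether
we get a bound $K^{O(1)}\psi(m,L)^2$, in which the exponent depends only
on the number $61$. It suffices to choose $\nu-1$ at least as large as
this exponent.
\end{proof}

The recursion preserves the inequality $\psi\le2K^{-\nu}$. This holds
trivially for $L=1$, at any initial scale $m_0\ge m_*$. So it holds at
scale $m_0K^i$ with $L=\lfloor K^{1/d}/R^2\rfloor^i$. Letting $m_0$ vary
in a bounded range, we find that for every large $m_1$
\begin{equation}
\psi(m,m^{1/d-3\zeta})\le1/K\quad\text{for some }m\in[m_1,2m_1].
\label{eq.psi}
\end{equation}

Call a letter of a word \emph{incomplete} if it is the first or the last
one, or has an unmatched crossing. Call it \emph{$r$-safe} if it is at
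distance more than $r$ from all incomplete letters. If a letter is
$r$-safe in $\omega$, then in any word having $\omega$ as a factor, its
ball of radius $r$ is contained in $\omega$.

\begin{proposition}
\label{prop.safe}
Let $\epsilon>0$. Under $\PP$, the number of letters of the first
$m$-cell which are not $m^{1/d-\epsilon}$-safe in this cell is $o(m)$ in
probability.
\end{proposition}

\begin{proof}
Take $\zeta<\min(\epsilon/4,1/100)$ small. Choose units for
which~\eqref{eq.psi} holds, and which have order $m/\sqrt K$ letters,
hence $m^{1-o(1)}$ blocks. Call a unit \emph{exposed} if it has a
crossing which is not matched within $K^{1/4}$ units. By the reflection
principle, this has probability $O(K^{-1/8})$ as $m\to\infty$.

With probability tending to $1$, as $m$ and then $K$ go to infinity, the
following hold. The cell lies in the first $K^{0.51}$ units, and at most
$K^{0.4}$ of these are exposed. The first $K$ units contain no shortcut,
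and have $O(m/\sqrt K)$ letters each. In their contracted graph, balls
of radius $R$ have at most $R^5$ vertices, by
Proposition~\ref{prop.crt}(b).

An incomplete letter lies in an exposed unit, or within $K^{1/4}+1$
units of an end of the cell. As there is no shortcut, an unsafe letter
lies within contracted distance $R$ of such a unit. So there are
$O(K^{-0.1}R^5m)$ unsafe letters, and $K$ is arbitrarily large.
\end{proof}

\section{Lattices of fixed volume}
\label{sec.sphere}

We first check that the spherical words are not too rare.

\begin{lemma}
\label{lem.poly}
For $n$ large and $kn$ even, the spherical words of length $\ell$ have
total weight at least $n^{-C}$.
\end{lemma}

\begin{proof}
Say that the walk is \emph{at scale $m$} if $X\in[a_m,2a_m]$ and
$Y\in[b_m,2b_m]$. Let $m$ be large, and $m'\in\{m/2,2m\}$. Start at
scale $m$ from the end of a block. By Proposition~\ref{prop.IP}, with
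probability at least $c$ the next $10m$ letters keep $X,Y\ge0$, meet no
block longer than $m/100$, and are at scale $m'$ from the $(m/100)$-th
letter on.

Begin with a settled word $+\,\vv^i-+^j$ at a fixed large scale $m_0$.
Double the scale repeatedly, stopping at the first end of a block after
$m/100$ letters, until it exceeds $\ell/4$. Then halve it repeatedly,
stopping at the first end of a block at which at most $m'$ of the $\ell$
letters remain. Back at scale $m_0$, about $m_0$ letters remain, while
$X$ and $Y$ are much smaller than $m_0$. Finish with the remaining
letters $\vv$, one $-$, the remaining $+$ and the remaining $-$. The
initial and final pieces have bounded length and no active letter. By
the equality case of~\eqref{eq.sub}, the total weight is at least
$c^{O(\ln n)}$.
\end{proof}

We can now prove Theorem~\ref{thm.main}. By Lemma~\ref{lem.poly}, any
family of words of length $\ell$ whose weight is smaller than all powers
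of $n$ is avoided w.o.p. By~\eqref{eq.sub} and~\eqref{eq.exp}, the same
is true for families of factors.

The bushes with a chain of $j$ successive last children have weight at
most $(h+1)^{-j}$. So $\chi\le\ln^2n$ w.o.p., and by~\eqref{eq.compare}
we may work with $\GG$ instead of $G_n$.

Apply Proposition~\ref{prop.upper} with $p$ arbitrarily large. For each
$\epsilon'>0$, w.o.p.\ every factor, of any length $j$, has diameter at
most $j^{1/d}n^{\epsilon'}$. This proves (ii) and the upper bound in (i).

For (iii), fix $0<\alpha<1$ and a good $m\in[n^\alpha,2n^\alpha]$. Split
the word into at most $\ell/m$ cells and a remainder. Let $\mathcal N$
count the letters which are in the remainder, or in a cell longer than
$m\ln m$, or not $m^{1/d-\epsilon'}$-safe in their cell. For a single
cell, $\mathcal N/m\to0$ in measure by Proposition~\ref{prop.safe}, and
$e^{\theta\mathcal N/m}$ is uniformly integrable by
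Lemma~\ref{lem.cells}. So its integral with respect to $w$ is $1+o(1)$.
By~\eqref{eq.sub} and~\eqref{eq.rem},
\[
\sum_{|\omega|=\ell}w(\omega)\,e^{\theta\mathcal N/m}
\le n^C e^{o(\ell/m)} .
\]
Hence $\mathcal N\le\epsilon'n$ w.o.p. Around every other letter, the
ball of radius $m^{1/d-\epsilon'}$ has at most $m\ln m$ letters. Apply
this to a fine finite grid of values of $\alpha$, with $\epsilon'$ small
in terms of the grid. This gives (iii), which is trivial when
$n^\epsilon r^d\ge n$.

Finally, (iii) at $r=n^{1/d-\epsilon}$ shows that most balls of this
radius have volume $o(n)$. This gives the lower bound in (i), and the
statement on typical distances. \hfill$\square$

\section{Conclusions and perspectives}

For every degree, and on the whole interval $-1\le t<0$, the random
lattice has the distance exponent of lattices weighted by spanning
trees. At $t=-1$ this gives a geometric form to the identification with
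$c=-2$ suggested in~\cite{CS}. The exact solution enters only through
Proposition~\ref{prop.IP} and the bound~\eqref{eq.exp}. So the method of
sections~\ref{sec.upper} and~\ref{sec.lower} may be useful for other
models whose coding walk converges too slowly for a strong coupling.

Our results concern exponents. We have not proved that $G_n$ converges as
a metric space, and the upper bound on volumes is proved for most
vertices only. The anisotropy in Proposition~\ref{prop.IP} suggests that
distances also carry a power of $\ln n$, which we have not determined.

\appendix
\section{Balls in the mated-CRT map}
\label{app.balls}

We prove Proposition~\ref{prop.crt}(b). Let $\gamma=\sqrt2$, and let
$\phi$ be the field of a $\gamma$-quantum cone, with area $\mu_\phi$ and
metric $D_\phi$~\cite{DMS,GM}. Let $\Gamma$ be an independent
space-filling $\mathrm{SLE}_8$, parametrized by area, with
$\Gamma(0)=0$. Let $\phi^0$ be a whole-plane free field with zero
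average on the unit circle. We use the following facts.
\begin{enumerate}
\item $\MM_N$ can be realized so that the sets $\Gamma([i-1,i])$ of
adjacent vertices intersect. The law of the decorated surface is
invariant under shifts of time, and under multiplying areas by $s$ and
distances by $s^{1/d}$. In the unit disk $\mathbb D$ one can take
$\phi=\phi^0-\gamma\ln|\cdot|$~\cite{DMS,GM}.
\item The $D_\phi$-diameter of $\Gamma([0,1])$ has all positive
moments~\cite{GS}.
\item The $\mu_{\phi^0}$-area of the unit $D_{\phi^0}$-ball at $0$ has
all positive moments~\cite{AFS}.
\item $D_{\phi^0}(0,\partial\mathbb D)$ has all negative
moments~\cite{DFGPS}.
\end{enumerate}

We first show that the area $\mathcal V$ of the unit $D_\phi$-ball at $0$
has all positive moments. Let
$\tilde\phi=\phi^0+\gamma\min(\ln_+(1/|\cdot|),\rho)$. In $\mathbb D$ we
have $\phi^0\le\tilde\phi\le\phi$, and $\tilde\phi=\phi$ outside
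$e^{-\rho}\mathbb D$. By scaling, $\PP(\mathcal V>2y^2)$ is the
probability that the $D_\phi$-ball of radius $y^{-1/d}$ has area larger
than $2y$. For $y\ge1$, this requires one of three events:
\begin{itemize}
\item the ball leaves $\mathbb D$, whose probability decays faster than
any power of $y$, by fact~4;
\item $\mu_\phi(e^{-\rho}\mathbb D)>1$, which has probability
$O(e^{-c\rho})$, by the usual bound on small moments of the areas of
dyadic annuli;
\item the unit ball for $\tilde\phi$ has $\mu_{\tilde\phi}$-area larger
than $y$.
\end{itemize}
The law of $\tilde\phi$ has a Cameron--Martin density with respect to
that of $\phi^0$, of second moment $e^{\gamma^2\rho}$. Take $\rho$ an
arbitrarily large multiple of $\ln y$. Then Cauchy--Schwarz and fact~3
bound the third probability, and the claim follows.

By facts 1 and 2 and a union bound, for any $\zeta'>0$ the following
hold w.o.p. For all $s\le N$, each $s$-interval meeting $\{1,\dots,N\}$
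has an image of diameter at most $s^{1/d}N^{\zeta'}$. For all
$i,s\le N$, the $D_\phi$-ball of radius $3s^{1/d}N^{\zeta'}$ at
$\Gamma(i)$ has area at most $sN^{(d+1)\zeta'}$.

This ball contains the images of all the $s$-intervals which meet the
graph ball of radius $s^{1/d}$ at $i$. Each image has area $s$, and
their overlaps have zero area. So there are at most $N^{(d+1)\zeta'}$ of
them. \hfill$\square$

\end{document}
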